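# Quantum Set Intersection with Optimal Use of Each Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, including the leading constant, how many queries to each of a fixed number of membership oracles are needed to find a member of the intersection of their sets. We assume that the cell sizes of the Venn diagram are known, that the order of the oracle calls is fixed in advance, and that every oracle is allowed a growing number of calls. The sets may be arbitrarily dense or sparse. For two subsets $K,M$ of $N$ patterns with $0<|K\cap M|=o(N)$, a common member is found with certainty using

$$\left(\frac{\pi}{4}+o(1)\right)\sqrt{\frac{N+2\sqrt{|K\setminus M|\,|M\setminus K|}}{|K\cap M|}}$$

queries, and this is optimal. It also follows that the hybrid algorithm of Kimmel, Lin and Lin for two oracles of different costs does not have the optimal leading constant. Only queries are counted.

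## I. INTRODUCTION

Set intersection asks for a pattern that passes several separate tests. We are given membership oracles for subsets $A_1,\dots,A_d$ of $[N]=\{1,\dots,N\}$ and must output a member of $R=A_1\cap\dots\cap A_d$. We write $r=|R|$ and assume $1\le r<N$. In the associative memory of Salman, Even and Baram [SEB], one set holds the stored patterns and another holds the completions of a partial input.

Existing quantum algorithms are of two kinds. Those of the first kind interleave the Grover iterators of the individual sets [SEB, Tul12, DLM26]. They reach Grover's count $\frac{\pi}{4}\sqrt{N/r}$, but only for sparse sets. Those of the second kind combine the oracles, by computing their conjunction [MZL26], by nested amplitude amplification [KLL15], or through the adversary bound [BJY24]. They also handle dense sets or unequal budgets, but lose constant factors. Kimmel, Lin and Lin [KLL15] proved that their constant is optimal for two nested sets within a restricted class of algorithms, and left the general case open.

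In this paper we present an algorithm and a lower bound whose leading constants agree for every Venn diagram and every division of the queries among the oracles, provided that the smallest budget grows.

The *type* of $i$ is the string $z(i)\in\{0,1\}^d$ with $z_j(i)=1$ exactly when $i\in A_j$. The *cell* $C_z$ consists of the elements of type $z$, and $n_z=|C_z|$. Thus $R=C_{\mathbf 1}$. For a function $g$ on types, let $\|g\|^2=\sum_z n_zg(z)^2$. An *assignment* $f=(f_1,\dots,f_d)$ divides each non-solution among the sets that reject it:

$$f_j\ge0,\qquad f_j(z)=0\ \text{ if } z_j=1,\qquad \sum_jf_j(z)=1\ \text{ if } z\ne\mathbf 1. \tag{1}$$

For budgets of $q_1,\dots,q_d$ queries, define

$$\Theta=2\sqrt r\,\max_f\,\min_j\frac{q_j}{\|f_j\|}, \tag{2}$$

where $q_j/0=\infty$. For fixed $d$, known cell sizes and a fixed order of calls, we prove that the best success probability is

$$\sin^2\big(\min\{\Theta,\pi/2\}\big)+O(q^{-1/6}),\qquad q=\min_jq_j .$$

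For large $q$, success is certain once $\Theta$ exceeds $\pi/2$ by a constant times $q^{-1/6}$. Constants in $O(\cdot)$ depend only on $d$ unless stated otherwise. Sec. V relaxes the assumption of known sizes when all budgets are of order $\sqrt{N/r}$.

### A. Quantum Query Computation

An index register has basis $|1\rangle,\dots,|N\rangle,|\bot\rangle$. The oracle $O_j$ negates $|i\rangle$ for $i\in A_j$ and fixes the other basis states. One such query is equivalent to one call of the usual oracle, which adds the membership bit to a qubit.

An algorithm alternates queries with input-independent unitaries on an arbitrary finite workspace, and finally measures the index register. The oracle called at each step is fixed in advance. Inverting or controlling a circuit requires no additional queries. Except in Sec. V, the input $y=(A_1,\dots,A_d)$ is promised to have prescribed cell sizes. Success probabilities are taken in the worst case over these inputs.

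For a family of vectors $v(y)$, let $[v]$ be its Gram matrix, with entries $\langle v(y)|v(y')\rangle$. **Products and powers of these matrices are entrywise**, and a scalar denotes a constant matrix. Hence $[v\otimes w]=[v][w]$. We write $\succeq$ for the positive semidefinite order, which is preserved under multiplication by a Gram matrix. Two families with the same Gram matrix are related by an input-independent unitary, once the workspace is large enough. The following fact is standard [BSS03].

**Lemma 1** *If the state of an algorithm has Gram matrix $\Gamma\succeq[v]$, then one query to $O_j$ can produce a state with Gram matrix $\Gamma-[v]+[O_jv]$.*

**Proof of Lemma 1** Choose $w$ with $[w]=\Gamma-[v]$. Transform the state into $|0\rangle v+|1\rangle|\bot\rangle w$, which has Gram matrix $\Gamma$, and apply $O_j$. $\square$

### B. Amplitude Amplification

We use Grover's search [Gro96] in the following form [BHMT02]. Suppose that a circuit prepares a state whose component marked by a flag qubit has norm $\sin\frac{\pi}{4k+2}$. Then $2k+1$ uses of the circuit and its inverse prepare the normalized flagged component exactly.

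## II. PREPARING STATES WITH MULTIPLE ORACLES

We identify a function $g$ on types with the input-dependent vector $\sum_ig(z(i))|i\rangle$. Its norm $\|g\|$ is known. When $\|g\|\le1$, put

$$\widehat g=g+\sqrt{1-\|g\|^2}\,|\bot\rangle .$$

All preparations in this section are exact and restore their workspace.

**Lemma 2** *Let $\|g\|\le1/2$, $\|h\|\le1$ and $0\le h\le\kappa g$, where $\kappa\ge1$. Suppose that, on the support of $g$, the ratio $h/g$ depends only on the bits $z_j$ with $j\in J$. Then $\widehat h$ can be prepared with $O(\kappa)$ uses of a circuit for $\widehat g$ and its inverse, and $O(\kappa)$ further queries to each $O_j$, $j\in J$.*

**Proof of Lemma 2** Choose $k=O(\kappa)$ with $s=\sin\frac{\pi}{4k+2}\le\frac1{2\kappa}$. Prepare $\widehat g$ and compute the bits in $J$. Raise a flag with amplitude $sh/g$ on ordinary indices, and with amplitude $s\sqrt{(1-\|h\|^2)/(1-\|g\|^2)}$ on $|\bot\rangle$. Both amplitudes are at most 1. After the bits are uncomputed, the flagged component is $s\widehat h$. Apply amplitude amplification. $\square$

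We work with an assignment $f$ and numbers $\nu_1\ge\dots\ge\nu_d\ge1$ and $\Lambda\ge1$ such that, for all $j$,

$$\|f_j\|\le\nu_j\sqrt r,\qquad f_j(z)=0\ \text{ whenever } z_k=0 \text{ for some } k \text{ with } \nu_k>\Lambda\nu_j. \tag{3}$$

The number $\nu_j$ will be proportional to the budget of $O_j$. The second condition can be imposed at little cost.

**Lemma 3** *If $f$ satisfies the first condition of Eq. 3, then some assignment satisfies both conditions after every $\nu_j$ is multiplied by $1+d/\Lambda$.*

**Proof of Lemma 3** For $z\ne\mathbf 1$, let $k(z)$ be the least index with $z_{k(z)}=0$. For every $j$ with $\nu_{k(z)}>\Lambda\nu_j$, move the weight $f_j(z)$ to $f_{k(z)}(z)$. The resulting assignment $f'$ satisfies the second condition, which involves only ratios of the $\nu_j$. Also $f'_k\le f_k+\sum_{j:\,\nu_j<\nu_k/\Lambda}f_j$, so $\|f'_k\|\le(1+d/\Lambda)\nu_k\sqrt r$. $\square$

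Define the unit vectors

$$\psi_j=\widehat{h_j}\ \text{ with }\ h_j=\frac{f_j}{\nu_j\sqrt r},\qquad \rho=\frac1{\sqrt r}\sum_{i\in R}|i\rangle,\qquad \chi(\phi)=\cos\phi\,|\bot\rangle+\sin\phi\,\rho. \tag{4}$$

**Lemma 4** *Assume Eq. 3.*

*(a) Each $\psi_j$ can be prepared with $O(\Lambda\nu_l/\nu_d)$ queries to each $O_l$.*

*(b) For $|\phi|\le\pi/2$, there is a circuit that maps $\chi(t)$ to $\chi(t+\phi)$ for all $t$, with $O(|\phi|\nu_l+\nu_l/\nu_d)$ queries to each $O_l$.*

**Proof of Lemma 4** Let $B_1=[N]$ and $B_k=A_1\cap\dots\cap A_{k-1}$. By Eq. 1, the indicator functions satisfy $1_{B_k}\le1_R+\sum_{j\ge k}f_j$. Hence

$$g_k=\frac{1_{B_k}}{2(d+1)\nu_k\sqrt r}$$

has norm at most $1/2$. The state $\widehat{g_1}$ does not depend on the input, and $g_{k+1}=(\nu_k/\nu_{k+1})z_kg_k$. By Lemma 2 and induction, $\widehat{g_k}$ costs $O(\nu_l/\nu_k)$ queries to $O_l$ for $l<k$, and none for $l\ge k$.

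For (a), let $p\le j$ be the least index with $\nu_p\le\Lambda\nu_j$. By Eq. 3, $f_j\le1_{B_p}$. Thus $h_j\le\kappa g_p$ with $\kappa=2(d+1)\nu_p/\nu_j=O(\Lambda)$. Lemma 2 prepares $\psi_j$ with $O(\nu_l/\nu_j+\Lambda)$ queries to $O_l$, which is within the stated bound.

For (b), we may take $\phi\ge0$, since the circuit can be inverted. We have $\chi(\phi/2)=\widehat h$ for $h=\sin(\phi/2)1_R/\sqrt r$, and $h\le(1+(d+1)\phi\nu_d)g_d$. By Lemma 2 we can prepare this state, and hence reflect about it, within the stated cost. Reflecting about $\chi(0)$ and then about $\chi(\phi/2)$ gives the rotation. $\square$

## III. INTERSECTION VIA A RESERVOIR OF STATES

By Eq. 1, the vector $\rho+\sum_j\nu_j\psi_j$ equals $r^{-1/2}\sum_{i\in[N]}|i\rangle$ plus a multiple of $|\bot\rangle$. Consequently, for all $j$ and all inputs $y,y'$,

$$O_j\psi_j=\psi_j,\qquad O_j\rho=-\rho,\qquad \sum_j\nu_j\langle\psi_j(y)|\rho(y')\rangle=1-\langle\rho(y)|\rho(y')\rangle. \tag{5}$$

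In particular, $\psi_j(y)\perp\rho(y)$. Put $P_j=[\psi_j]$, $P_0=[\rho]$ and

$$X_j(y,y')=\langle\psi_j(y)|\rho(y')\rangle+\langle\rho(y)|\psi_j(y')\rangle .$$

Adding the last identity of Eq. 5 to its adjoint gives

$$\sum_j\nu_jX_j=2(1-P_0). \tag{6}$$

We would like to apply $O_j$ to the state $\cos t\,\psi_j+\sin t\,\rho$, where $t$ is the progress made so far. This state is different for each oracle, and we cannot afford extra queries at every change of oracle. We therefore keep a superposition of different numbers of copies of each $\psi_j$, an idea taken from coherent state exchange [LTW13]. Borrowing one copy barely disturbs such a state.

For an integer $L\ge1$, define the *reservoir* $W=W_1\otimes\dots\otimes W_d$ by

$$W_j=\frac1{\sqrt L}\sum_{\ell=0}^{L-1}|\ell\rangle\,\psi_j^{\otimes\ell}\,|\bot\rangle^{\otimes(L-\ell)},\qquad [W_j]=\frac1L\sum_{\ell=0}^{L-1}P_j^\ell. \tag{7}$$

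Let $\Omega=[W]$ and $\Omega_{-j}=\prod_{k\ne j}[W_k]$.

The reservoir will be used far more than $L$ times, so the disturbances must not accumulate. They will be absorbed by a small additional component of the state. Consider the unit vectors

$$\sigma_{j,\ell}=\frac1{\sqrt\ell}\sum_{s=1}^{\ell}\psi_j^{\otimes(s-1)}\otimes\rho\otimes\psi_j^{\otimes(\ell-s)}. \tag{8}$$

The additional component has Gram matrix

$$E=\frac1L\sum_{j=1}^d\Omega_{-j}\Big(P_j^L+\sum_{\ell=1}^L\ell^{-1/2}\big(P_j^\ell+[\sigma_{j,\ell}]\big)\Big). \tag{9}$$

All diagonal entries of $E$ equal the same number $\delta\le5d/\sqrt L$. Finally, let

$$\Gamma_\theta=(\cos^2\theta+\sin^2\theta\,P_0)\,\Omega+E. \tag{10}$$

### 1. Interleaving the Queries

**Lemma 5** *Let $\psi_1,\dots,\psi_d,\rho$ be any families of unit vectors, possibly with workspace registers, that satisfy Eq. 5 with positive numbers $\nu_j$. Let $0<\theta\le\pi/2$. A state with Gram matrix $\Gamma_0/(1+\delta)$ can be transformed into one with Gram matrix $\Gamma_\theta/(1+\delta)$ using $T_j=\lceil\theta\nu_j/2\rceil$ queries to each $O_j$.*

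**Proof of Lemma 5** We first identify what $E$ can absorb. From

$$0\preceq[\psi_j^{\otimes\ell}\pm\sigma_{j,\ell}]=P_j^\ell+[\sigma_{j,\ell}]\pm\sqrt\ell\,X_jP_j^{\ell-1}$$

and Eq. 7 we obtain

$$\pm X_j\Omega\preceq\frac1L\,\Omega_{-j}\sum_{\ell=1}^L\ell^{-1/2}\big(P_j^\ell+[\sigma_{j,\ell}]\big).$$

Also, by telescoping,

$$(1-P_j)\Omega=\tfrac1L(1-P_j^L)\Omega_{-j}\succeq-\tfrac1LP_j^L\Omega_{-j}.$$

Therefore, for every $j$,

$$E+s(1-P_j)\Omega+\sum_lx_lX_l\Omega\succeq0\qquad\text{for all } s\in[0,1],\ x_l\in[-1,1]. \tag{11}$$

Next we fix the order of the queries. Let $\Delta_j=\theta/T_j\le2/\nu_j$ and $w_j=\frac{\nu_j}2\sin\Delta_j\in(0,1]$. Give the queries to $O_j$ the times $(k+\frac12)\Delta_j$ for $0\le k<T_j$. Perform all queries in order of time, breaking ties arbitrarily.

Rescale the state by $\sqrt{1+\delta}$. We claim that, after $k_l$ queries to each $O_l$, its Gram matrix can be made equal to

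$$\Gamma=E+\Omega-\sum_l\frac{\nu_l}2\sin^2(k_l\Delta_l)\,X_l\Omega. \tag{12}$$

This holds at the start. Suppose that it holds now, and that the next query is to $O_j$, at time $t=(k_j+\frac12)\Delta_j$.

The ordering gives $|k_l\Delta_l-t|\le\Delta_l/2$ for every $l$. Since $\sin^2$ is 1-Lipschitz, the numbers

$$e_l=\frac{\nu_l}2\big(\sin^2(k_l\Delta_l)-\sin^2t\big)$$

satisfy $|e_l|\le1/2$. By Eq. 6,

$$\Gamma=E+(\cos^2t+\sin^2t\,P_0)\Omega-\sum_le_lX_l\Omega .$$

Let $v=(\cos t\,\psi_j+\sin t\,\rho)\otimes W$. Then

$$\Gamma-[v]=E+\cos^2t\,(1-P_j)\Omega-\sin t\cos t\,X_j\Omega-\sum_le_lX_l\Omega .$$

Each $X_l\Omega$ has total coefficient in $[-1,1]$. Eq. 11 therefore gives $\Gamma\succeq[v]\succeq w_j[v]$.

Apply Lemma 1 to $\sqrt{w_j}\,v$, with the query acting on the first factor. By Eq. 5, the Gram matrix changes by $-w_j\sin(2t)X_j\Omega$. Moreover,

$$w_j\sin2t=\frac{\nu_j}2\sin\Delta_j\,\sin\big((2k_j+1)\Delta_j\big)=\frac{\nu_j}2\Big(\sin^2\big((k_j+1)\Delta_j\big)-\sin^2(k_j\Delta_j)\Big).$$

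This proves Eq. 12 by induction. At the end, $k_l\Delta_l=\theta$ for all $l$, and Eq. 6 turns Eq. 12 into $\Gamma_\theta$. $\square$

### 2. Filling and Emptying the Reservoir

**Lemma 6** *Assume Eq. 3 and Eq. 4, and let $0\le\theta\le\pi/2$. There are an angle $\phi_\theta\in[0,\pi/2]$ with $|\phi_\theta-\theta|\le\sqrt\delta$ and a circuit $D_\theta$ that maps $\chi(\phi_\theta)$ to a state with Gram matrix $\Gamma_\theta/(1+\delta)$. The circuit makes $O(L\Lambda\nu_l/\nu_d)$ queries to each $O_l$.*

**Proof of Lemma 6** Expanding Eq. 7, Eq. 9 and Eq. 10 writes $\Gamma_\theta/(1+\delta)$ as a convex combination, with known weights, of Gram matrices of unit vectors. These vectors are of two kinds:

- A *plain* term is a product $\bigotimes_j\psi_j^{\otimes\ell_j}$ with all $\ell_j\le L$.
- A *marked* term is such a product with an extra factor $\rho$, or with one factor $\psi_j^{\otimes\ell_j}$ replaced by $\sigma_{j,\ell_j}$.

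Let $\sin^2\phi_\theta$ be the total weight of the marked terms. Eq. 10 gives $\sin^2\phi_\theta\ge\sin^2\theta/(1+\delta)$ and $\cos^2\phi_\theta\ge\cos^2\theta/(1+\delta)$. Hence $\cos(\phi_\theta-\theta)\ge(1+\delta)^{-1/2}$, and so $|\phi_\theta-\theta|\le\arctan\sqrt\delta\le\sqrt\delta$.

Start from $\chi(\phi_\theta)$. In a new register, prepare a superposition of labels of plain terms if the index is $\bot$, and of marked terms otherwise. Choose the amplitudes so that each label has its prescribed weight. Controlled on the label, prepare the required copies of the $\psi_j$ in $dL$ registers, using Lemma 4(a). Unused registers hold $\bot$.

For a term containing $\sigma_{j,\ell}$, prepare $\ell-1$ copies of $\psi_j$ and a counter $\ell^{-1/2}\sum_{s=1}^{\ell}|s\rangle$. Insert the register holding $\rho$ at position $s$ among the copies. Since no $\psi_k$ has support on $R$, this is the only register containing a member of $R$. Computing and uncomputing the membership bits of all registers therefore lets us erase the counter, with $O(L)$ queries to each oracle.

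Distinct labels are orthogonal, so the final Gram matrix is the required combination. $\square$

**Algorithm 1 Quantum Set Intersection with a Reservoir**

*Given: Oracles $O_1,\dots,O_d$, the cell sizes, an angle $\theta$, an integer $L$, and $f,\nu_j,\Lambda$ satisfying Eq. 3*

1. Rotate $|\bot\rangle$ to $\chi(\phi_0)$ by Lemma 4(b).
2. Apply $D_0$.
3. Perform the queries of Lemma 5.
4. Map the result to $D_\theta\chi(\phi_\theta)$ by an input-independent unitary.
5. Apply $D_\theta^{-1}$.
6. Rotate $\chi(\phi_\theta)$ to $\chi(\theta)$ by Lemma 4(b).
7. Measure.

## IV. ANALYSIS OF THE INTERSECTION ALGORITHM

We first count the queries of Alg. 1, and then show that no algorithm has a better leading constant.

**Theorem 1** *Let the cell sizes be known and let $f$ be an assignment. Let $\nu_j\ge\max\{1,\|f_j\|/\sqrt r\}$, $\nu=\min_j\nu_j$ and $0<\theta\le\pi/2$. The state $\chi(\theta)$ can be prepared exactly with at most*

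$$\Big(\frac\theta2+O(\nu^{-1/6})\Big)\nu_j$$

*queries to $O_j$, simultaneously for all $j$. For $\theta=\pi/2$, measuring it gives a uniformly random member of the intersection with certainty.*

**Proof of Theorem 1** Sort the $\nu_j$, and take $\Lambda=\nu^{1/6}$ and $L=\lceil\nu^{2/3}\rceil$. Apply Lemma 3, which multiplies every $\nu_j$ by $1+O(\nu^{-1/6})$, and run Alg. 1. Step 4 is possible because the two states have the same Gram matrix. Every step is exact.

Step 3 makes at most $(\theta/2+O(\nu^{-1/6}))\nu_j$ queries to $O_j$. Steps 2 and 5 make $O(L\Lambda\nu_j/\nu)=O(\nu^{-1/6}\nu_j)$ queries. The angles in steps 1 and 6 are at most $\sqrt\delta=O(\nu^{-1/6})$, so these steps also make $O(\nu^{-1/6}\nu_j)$ queries. $\square$

**Theorem 2** *For each $d$ there is a constant $C$ with the following property. Fix any known cell sizes with $1\le r<N$ and any budgets with $q=\min_jq_j\ge C$. Consider algorithms that make at most $q_j$ queries to each $O_j$, in an order fixed in advance. Write the supremum of their success probabilities as $\sin^2\theta^*$, where $0\le\theta^*\le\pi/2$. Then, with $\Theta$ as in Eq. 2,*

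$$\min\{\pi/2,\ \Theta-Cq^{-1/6}\}\ \le\ \theta^*\ \le\ \Theta+Cq^{-1/3}. \tag{13}$$

**Proof of Theorem 2** For the left inequality, write the count in Theorem 1 as at most $\frac12(\theta+C_0\nu^{-1/6})\nu_j$. Take an optimal $f$ in Eq. 2, and set

$$\Theta'=\min\{\Theta,2\},\qquad \nu_j=2q_j/\Theta',\qquad \theta=\min\{\pi/2,\ \Theta'-C_0q^{-1/6}\}.$$

Then $\nu_j\ge\max\{q_j,\|f_j\|/\sqrt r\}$. If $\theta>0$, Theorem 1 reaches $\chi(\theta)$ within the budgets. For large $q$ we have $\theta=\min\{\pi/2,\Theta-C_0q^{-1/6}\}$, which proves the inequality.

For the right inequality we may assume $\Theta\le2$. The proof has four steps.

*Step 1: the dual form of $\Theta$.* Let $Z=\{z\ne\mathbf 1:n_z>0\}$ and $\varepsilon_z=\sqrt{r/n_z}$. Consider tuples $g=(g_1,\dots,g_d)$ of nonnegative functions on $Z$ such that $\|g_j\|\le q_j$, and $g_j(z)=0$ when $z_j=1$. They form a compact convex set, and

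$$\frac{\Theta}{2\sqrt r}=\max_g\min_{z\in Z}\sum_jg_j(z).$$

Indeed, a scaled assignment is such a tuple, and a tuple with positive minimum gives the assignment $f_j=g_j/\sum_kg_k$ on $Z$.

Replace the minimum by a minimum over probability distributions on $Z$. The minimax theorem and the Cauchy–Schwarz inequality give a distribution $\mu$ with

$$\Theta=2\sum_jq_j\Big(\sum_{z:\,z_j=0}\mu_z^2\varepsilon_z^2\Big)^{1/2}. \tag{14}$$

Since $\Theta\le2$ and every $z\in Z$ has a zero bit,

$$\mu_z\varepsilon_zq_j\le1\ \text{ if } z_j=0,\qquad \mu_z\varepsilon_z\le1/q\ \text{ for all } z\in Z. \tag{15}$$

*Step 2: removing the solutions.* Fix an algorithm with success probability $\sin^2\theta$, where $0\le\theta\le\pi/2$. Let it call $O_{j_1},\dots,O_{j_T}$. Let $\Psi_t(y)$ be its state just before query $t$, and let $\Psi_{T+1}(y)$ be its final state. These states are also defined on inputs outside the promise. Let $\Pi_S$ project the index register onto $S$.

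Choose $y$ uniformly among the promised inputs. Below, $R$ and $C_z$ always denote the cells of $y$. Let $y^z$ be obtained by changing the type of every element of $R$ to $z$. Conditioned on $y^z$, the set $R$ is a uniformly random $r$-subset of $C_z\cup R$. Hence

$$\mathbb E\|\Pi_R\Psi_t(y^z)\|^2=\varepsilon_z^2a_{t,z}^2,\qquad\text{where } a_{t,z}=\big(\mathbb E\|\Pi_{C_z}\Psi_t(y^z)\|^2\big)^{1/2}\le1. \tag{16}$$

We compare the runs on $y$ and $y^z$ in the angle metric $\arccos|\langle\cdot|\cdot\rangle|$. If $z_{j_t}=1$, their oracles at step $t$ agree. Otherwise they differ by the factor $I-2\Pi_R$. By the triangle inequality, the angle then grows by at most $2\arcsin\|\Pi_R\Psi_t(y^z)\|$.

The function $u\mapsto\arcsin\|\Pi_Ru\|$ is 1-Lipschitz in this metric. So the final angle is at least $\theta-\arcsin\|\Pi_R\Psi_{T+1}(y^z)\|$. Taking expectations and using $\arcsin x\le x+x^2\le2x$ on $[0,1]$, we get

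$$\theta\le2\varepsilon_z+2\sum_{t:\,z_{j_t}=0}\big(\varepsilon_za_{t,z}+\varepsilon_z^2\big). \tag{17}$$

*Step 3: different removals are nearly indistinguishable.* Let $w\in Z$ maximize $\mu_w$, so that $\mu_w\ge2^{-d}$. A query to $O_j$ with $z_j=w_j$ preserves $\langle\Psi_t(y^z)|\Psi_t(y^w)\rangle$. Any other query changes it by at most

$$2\|\Pi_R\Psi_t(y^z)\|\,\|\Pi_R\Psi_t(y^w)\|.$$

By Eq. 16 and Cauchy–Schwarz, this has expectation at most $2\varepsilon_z\varepsilon_w$. When $z_j\ne w_j$, one of the two bits is zero. Eq. 15 therefore gives, for $\mu_z>0$,

$$\mathbb E\|\Psi_t(y^z)-\Psi_t(y^w)\|^2\le4\varepsilon_z\varepsilon_w\sum_{j:\,z_j\ne w_j}q_j\le\frac{4d}{\mu_z\mu_wq}. \tag{18}$$

Define $b_{t,z}=(\mathbb E\|\Pi_{C_z}\Psi_t(y^w)\|^2)^{1/2}$. The cells are disjoint, so $\sum_zb_{t,z}^2\le1$.

*Step 4: averaging.* Suppose that $\mu_z\ge q^{-1/3}$. Then Eq. 18 gives $a_{t,z}\le b_{t,z}+O(q^{-1/3})$. Eq. 15 gives $\varepsilon_z\le q^{-2/3}$ and $\sum_{t:z_{j_t}=0}\mu_z\varepsilon_z\le d$. Multiplying Eq. 17 by $\mu_z$ yields

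$$\mu_z\theta\le2\sum_{t:\,z_{j_t}=0}\mu_z\varepsilon_zb_{t,z}+O(q^{-1/3}).$$

This inequality is trivial when $\mu_z<q^{-1/3}$. Sum it over $z\in Z$, and apply Cauchy–Schwarz for each $t$:

$$\theta\le2\sum_{t=1}^T\Big(\sum_{z:\,z_{j_t}=0}\mu_z^2\varepsilon_z^2\Big)^{1/2}+O(q^{-1/3})\le\Theta+O(q^{-1/3}).$$

The last step uses Eq. 14. $\square$

The following observations concern the same model, with fixed $d$ and known cell sizes.

**Observation 1** *Let a query to $O_j$ cost $c_j>0$, and put $F=r^{-1/2}\min_f\sum_jc_j\|f_j\|$. If $s=F/\max_jc_j\to\infty$, then the least cost of succeeding with probability at least $\sin^2\theta$ is $(\theta/2+o(1))F$, uniformly in $0<\theta\le\pi/2$.*

For the upper bound, apply Theorem 1 to a minimizing $f$ with $\nu_j=\|f_j\|/\sqrt r+\sqrt s$. For the lower bound, increase each budget of a given algorithm by $\lceil\sqrt s\rceil$, at a cost of $o(F)$. Theorem 2 gives $\Theta\ge\theta-o(1)$ for the new budgets, and Eq. 2 gives $\sum_jc_jq_j\ge\Theta F/2$.

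For two sets $K,M$, write $a=|K\setminus M|$, $b=|M\setminus K|$ and $u=N-|K\cup M|$. An assignment is determined by the weight $x\in[0,1]$ that $f_K$ gives to the elements outside both sets:

$$\|f_K\|^2=b+x^2u,\qquad \|f_M\|^2=a+(1-x)^2u. \tag{19}$$

**Observation 2** *If $r=o(N)$, the least total number of queries needed to find a member of $K\cap M$ is*

$$\Big(\frac\pi4+o(1)\Big)\sqrt{\frac{N+2\sqrt{ab}}r}.$$

*This holds both for certainty and for success probability $1-o(1)$.*

Indeed, the triangle inequality in the plane gives

$$\|f_K\|+\|f_M\|\ge\sqrt{(\sqrt a+\sqrt b)^2+u}=\sqrt{N-r+2\sqrt{ab}}.$$

Equality holds at $x=\sqrt b/(\sqrt a+\sqrt b)$, and for every $x$ if $a=b=0$. Now apply Observation 1 with unit costs. At this optimum, $q_K:q_M=\sqrt b:\sqrt a$ to leading order.

**Observation 3** *Let $K\subset M$ with $|K|=1$ and $|M|=m$, where $m\to\infty$ and $m=o(N)$. The member of $K$ can be found with certainty using $(\frac\pi4+o(1))\sqrt m$ queries to $O_K$ together with $(\frac\pi4+o(1))\sqrt N$ queries to $O_M$. For costs $c_K\ge c_M>0$, the least cost of success probability at least $\sin^2\theta$ is*

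$$\Big(\frac\theta2+o(1)\Big)\big(c_K\sqrt m+c_M\sqrt N\big).$$

The upper bounds follow from Theorem 1 with $x=0$. For the lower bound, every assignment has $\|f_K\|\ge\sqrt{m-1}$ and $\|f_K\|+\|f_M\|\ge\sqrt{N-1}$. Thus $F\ge c_M\sqrt{N-1}+(c_K-c_M)\sqrt{m-1}$, and Observation 1 applies.

## V. INTERSECTION WITH INEXACT SIZES

When all budgets are of order $\sqrt{N/r}$, it is enough to know $r$ and upper bounds on the norms $\|f_j\|$. In particular, the other cell sizes need only be known to within $o(N)$. The price is an arbitrarily small error.

**Theorem 3** *Fix $d$ and $\lambda,\eta\in(0,1)$. Let $f$ be an assignment, let $\nu_j\ge\lambda\sqrt{N/r}$, and let $0<\theta\le\pi/2$. There is an algorithm with at most $(1+\eta)\theta\nu_j/2+O_{d,\lambda,\eta}(1)$ queries to each $O_j$ that succeeds with probability at least $\sin^2\theta-\eta$ on every input with $|R|=r$ and $\|f_j\|\le\nu_j\sqrt r$ for all $j$.*

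**Proof of Theorem 3** We use uniform amplification [GSLW19, Theorem 30], in the following form. Let $\gamma>1$ and $\zeta,\epsilon\in(0,1/2)$. Suppose that a circuit produces a flagged component $v$ of unknown norm at most $(1-\zeta)/\gamma$. Then $O(\frac\gamma\zeta\log\frac\gamma\epsilon)$ uses of the circuit and its inverse produce a flagged component $\gamma'v$ with $|\gamma'/\gamma-1|\le\epsilon$.

Let $\nu_j'=(1+\eta)\nu_j$. Two queries to each oracle produce the flagged component $f_j/\sqrt N$. Amplify it by $\gamma=\sqrt{N/r}/\nu'_j\le1/\lambda$, or simply damp it if $\gamma\le1$. The target norm is at most $1/(1+\eta)$. On the unflagged part, swap the index register with a fresh register holding $\bot$. Call the result $\widetilde\psi_j$.

Let $\psi_j$ be the unit vector whose flagged part is exactly $f_j/(\nu'_j\sqrt r)$ and whose unflagged part is a positive multiple of that of $\widetilde\psi_j$. For small $\epsilon$, both unflagged parts have norm bounded below in terms of $\eta$. Hence $\|\psi_j-\widetilde\psi_j\|=O_\eta(\epsilon)$. With $\rho$ placed in the flagged subspace, Eq. 5 holds for the numbers $\nu'_j$.

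Choose a family $e$ with $[e]=E$. Lemma 5, followed by an input-independent unitary, maps $W\oplus e$ to $(\chi(\theta)\otimes W)\oplus e$. Run this circuit on $\widetilde W\oplus0$, where $\widetilde W$ is the reservoir built from the $\widetilde\psi_j$. By unitarity, the output is within $O(\sqrt\delta)+O_{d,\eta}(L\epsilon)$ of $(\chi(\theta)\otimes W)\oplus0$.

Choose $L$ and then $\epsilon$ to make this distance at most $\eta/2$. Both are constants, so preparing $\widetilde W$ takes $O_{d,\lambda,\eta}(1)$ queries. $\square$

## VI. COMPARISON TO PREVIOUS WORK

**Alternating iterators.** Theorem 1 of [SEB] asserts that alternating the two Grover iterators succeeds with probability tending to 1 after about $\frac\pi4N/\sqrt{r(N-|M|)}$ queries. Observation 2 shows that this assertion needs a restriction on the set sizes. For $r=1$ and $|K|=|M|=N/4$, the asserted count is $\frac\pi4\sqrt{4N/3}$, whereas $\frac\pi4\sqrt{3N/2}$ queries are necessary.

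Tulsi [Tul12] diagonalized the alternating iterator and showed its optimality in the sparse limit. For fixed densities $\alpha=a/N$ and $\beta=b/N$ below $1/2$, and $r=o(N)$, his eigenphase corresponds to a quarter turn in

$$\frac\pi4\sqrt{\frac Nr}\,\sqrt{\frac{1-4\alpha\beta}{1-\alpha-\beta}} \tag{20}$$

queries. Equating the two norms in Eq. 19 gives the same expression. By Theorem 2, this is the optimal count under the constraint $q_K=q_M$. It is strictly larger than the unconstrained optimum whenever $\alpha\ne\beta$.

**More than two sets.** Dong, Li and Ma [DLM26] choose the iterators at random. For a fixed sampling distribution, their success guarantee tends to 1 when the union of the sets has size $o(\sqrt{rN})$. Observation 1 gives certainty with $(\frac\pi4+o(1))\sqrt{N/r}$ queries whenever the union has size $o(N)$.

Mao, Zhang and Li [MZL26] obtain certainty for arbitrary sets with $2d$ queries per Grover iteration. Since $\sum_j\|f_j\|\le\sqrt{dN}$, Observation 1 replaces the factor $2d$ by at most $\sqrt d+o(1)$ when $r=o(N)$. Both earlier algorithms have simple circuits and need less information about the sets than Alg. 1.

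**Oracles with costs.** Kimmel, Lin and Lin [KLL15] study the setting of Observation 3. Suppose that $c_K\sqrt m/(c_M\sqrt N)\to\kappa\in(0,\infty)$. Their hybrid algorithm costs $(\theta/2+o(1))c_M\sqrt N\sec\phi$, where $\phi\in(0,\pi/2)$ solves $\tan\phi=\phi+\kappa$. For constant error, they prove it optimal among algorithms built only from the oracles and the diffusion operator, without workspace. They present this as evidence of optimality in general.

For fixed $\theta$, the ratio of the true optimum to the hybrid cost tends to

$$(1+\kappa)\cos\phi=\sin\phi+(1-\phi)\cos\phi .$$

This function equals 1 at $0$ and at $\pi/2$, and has derivative $(\phi-1)\sin\phi$. It is therefore less than 1 for every $\kappa\in(0,\infty)$, with minimum $\sin1\approx0.841$. So the hybrid algorithm is not optimal.

The conclusion also holds for the uncontrolled phase oracles of [KLL15]. A random index lies outside $M$ with probability $1-o(1)$, and can be swapped into the queried register in place of $\bot$.

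**Techniques.** Assignments are essentially span program witnesses for an OR of ANDs [Rei09]. The component $E$ is an additive catalyst in the sense of [BY23, BJY24]. Those frameworks account for each oracle separately, but their conversion to ordinary algorithms loses constant factors. Optimal constants for the different measure of transduction complexity appear in [DLR26].

The reservoir follows [LTW13], and Eq. 8 is related to reflecting about a state by means of its copies [HL11]. The lower bound combines the sharp hybrid argument [Zal99, DH09] with Ambainis's inner product argument [Amb02]. The new step in the algorithm is Lemma 5, which uses the reservoir and the additive catalyst together so that every oracle works at its full rate.

## VII. NUMERICAL EXAMPLES

Table I evaluates Observation 2 and Eq. 20.

TABLE I: Total number of queries for two sets, in units of $\frac\pi4\sqrt{N/r}$, as $r/N\to0$.

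| $\alpha$ | $\beta$ | Equal budgets | Optimum | Optimal $q_K:q_M$ |
|---|---|---|---|---|
| 0.01 | 0.01 | 1.010 | 1.010 | 1 : 1 |
| 0.25 | 0.25 | 1.225 | 1.225 | 1 : 1 |
| 0.05 | 0.45 | 1.349 | 1.140 | 3 : 1 |
| 0.01 | 0.49 | 1.400 | 1.068 | 7 : 1 |

The oracle of the smaller set should be called more often. The advantage over equal budgets approaches a factor of $\sqrt2$ as $(\alpha,\beta)\to(0,1/2)$.

## VIII. CONCLUSIONS

For a fixed number of sets with known cell sizes, the single angle $\Theta$ determines the optimal success probability of intersection search with a fixed order of calls. The error vanishes as the smallest budget grows. This gives the leading constant for two sets of any densities with $r=o(N)$, and answers the optimality question of [KLL15] in the negative.

The unitaries between queries come from Gram matrices, and we claim no bound on their gate complexity. Our results also do not cover an unknown intersection size, or algorithms that choose the next oracle adaptively or in superposition.
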